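# Weight-independent Hölder continuity of the projection onto a generically rotated convex set, with an application to linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n\ge2$, and let $P_C^G(y)$ be the point of a nonempty closed convex set $C\subset R^n$ nearest to $y$ in the norm $(u^TGu)^{1/2}$. We ask whether this point depends continuously on $y$ and $C$ *uniformly* over all positive diagonal matrices $G$. For some sets it does not. We prove that it does for every $C$ after almost every rotation. For bounded $y$ the projection is then bounded, and it is Hölder continuous in $y$ with every exponent below $1/n$. Under small Hausdorff perturbations of the set it is Hölder continuous with every exponent below $1/(n+1)$. The constants do not depend on $G$, and neither $1/n$ nor $1/(n+1)$ can be increased. As a consequence, the Dikin–Stewart–Todd theorem on weighted least squares extends, in Hölder form and for almost every design matrix, to an arbitrary closed convex constraint.

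**Key words:** Projection; Weighted least squares; Cap covering; Linear variational inequality.

## 1 Introduction

Write $GS$ for the set of symmetric positive definite $n\times n$ matrices, $n\ge2$. For $G\in GS$ and a nonempty closed convex set $C\subset R^n$, put
$$P_C^G(y):=\operatorname*{argmin}_{u\in C}\ (y-u)^TG(y-u).$$
A continuous mapping $K$ whose values are such sets gives the operator
$$F(x,y,G):=P^G_{K(x)}(y).\tag{1.1}$$
[Zhu.1988] proved that $F$ is jointly continuous, extending the case $G=I$ of [Chan.1982], and applied this to an iteration whose matrices stay between $\alpha I$ and $\beta I$. We ask what remains of the continuity when the matrices are weights of arbitrarily different sizes.

Two kinds of results are known. For a fixed metric, the projection is Lipschitz in $y$ and locally Hölder with exponent $1/2$ in the set [Dan.1974; Att.1993], but the constants depend on the condition number. For a subspace, the projections are bounded uniformly over all positive diagonal matrices [Dik.1974; Ste.1989; Todd.1990]. This bound was extended to diagonally dominant weights in [For.1996], and to nonnegative combinations of fixed semidefinite matrices in [For.2001]. Its size for random data is studied in [Todd.2001], and its relation to Hoffman's constant in [Pen.2019]. All these weight-independent results concern linear constraints, and we know of none for a general convex set.

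Here we obtain weight-independent estimates for every closed convex set in almost every position, with the best possible exponents. The geometric starting point is the theorem of [Ewa.1970] that the directions of segments on the boundary of a convex body form a null set, and its extension to subspaces in [Zal.1972]. We borrow the cap covering method of [Ewa.1970], which uses the regions of [Mac.1952].

Section 2 proves the estimates and their sharpness. Section 3 applies them to the linear variational inequality of constrained weighted least squares.

## 2 The continuity of F, uniformly in the weights

We write $\|\cdot\|$ for the Euclidean norm, $U$ for the closed unit ball, $h_C$ for the support function of $C$, and haus for the Hausdorff distance. Probabilities concerning an orthogonal matrix $Q$ refer to Haar measure.

**Lemma 2.1** [Kin.1980] A point $u\in C$ equals $P_C^G(y)$ exactly when the vector $g=G(y-u)$ satisfies $g^Tu=h_C(g)$.

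For $\kappa\ge1$, let $GS_\kappa$ consist of those $G\in GS$ for which there are numbers $D_1,\dots,D_n>0$ with
$$G\succeq \operatorname{diag}(D_1,\dots,D_n),\qquad |G_{kl}|\le\kappa\min(D_k,D_l)\quad\forall k,l.$$
This cone contains all positive diagonal matrices, and also all $G\in GS$ of condition number at most $\kappa$. Since $D_kz_k^2\le z^TGz$ and $\min(D_k,D_l)\le (D_kD_l)^{1/2}$, every $G\in GS_\kappa$ satisfies, for all $v,z$ and $k$,
$$|(Gv)_k|\,z_k^2\le n\kappa\|v\|\,z^TGz,\tag{2.1}$$
$$|(Gz)_k\,z_k|\le n\kappa\,z^TGz.\tag{2.2}$$

Call a nonempty closed convex set $C$ *well placed* if for all $\kappa\ge1$ and $R>0$ there is $c\ge3$ such that
$$\|P_C^G(y)\|\le c,\tag{2.3}$$
$$\|y-y'\|\le\delta\ \Longrightarrow\ \|P_C^G(y)-P_C^G(y')\|\le c\,\delta^{1/n}\log^2(1/\delta),\tag{2.4}$$
$$\operatorname{haus}(C,C')\le\delta\ \Longrightarrow\ \|P_C^G(y)-P_{C'}^G(y)\|\le c\,\delta^{1/(n+1)}\log(1/\delta)\tag{2.5}$$
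for all $G\in GS_\kappa$, all $y,y'\in RU$, all $0<\delta\le1/c$ and all closed convex $C'$.

The main result of this section is

**Theorem 2.2** Let $C\subset R^n$ be nonempty, closed and convex. Then $QC$ is well placed for almost every orthogonal matrix $Q$.

In (2.5) no assumption is made on the position of $C'$. Thus, if $K$ is Hausdorff continuous at $x_0$ and $K(x_0)$ is well placed, the mappings $F(\cdot,\cdot,G)$, $G\in GS_\kappa$, are equicontinuous at every point $(x_0,y_0)$.

**Remark** 1) Exceptional positions exist. Let $n\ge3$, $C=\operatorname{conv}(U\cup\{e_1+e_n\})$ and $G=\operatorname{diag}(1,\dots,1,t)$. Let $f\ne e_1$ be a unit vector orthogonal to $e_n$. The only point $u\in C$ with $f^Tu=1$ is $f$, so $P_C^G(f+e_n)\to f$ as $t\to0$. But $P_C^G(e_1+e_n)=e_1+e_n$. Letting $f\to e_1$ shows that equicontinuity fails.

2) $GS_\kappa$ cannot be replaced by $GS$. Suppose a segment $[u,u+d]\subset C$ lies in a supporting hyperplane with outer normal $\nu$. For each $s>0$ some $G\in GS$ maps $d+s\nu$ to $\nu$. Then $u+d+s\nu$ projects to $u$, while $u+d$ projects to itself. This happens in every position of $C$.

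The proof of theorem 2.2 needs three lemmas. A large displacement of the projection will produce a long chord in a shallow cap of $C$, such that the chord and the normal of the cap have almost disjoint supports. We first count such chords, and then estimate the probability that a rotation puts one in this position.

For compact $C$ and a unit vector $\nu$, put
$$S(\nu,\eta):=\{u\in C:\nu^Tu\ge h_C(\nu)-\eta\},$$
$$\Gamma(\ell,\sigma):=\{(\nu,d):\|\nu\|=1,\ \|d\|=\ell,\ d\in S(\nu,\sigma^2)-S(\nu,\sigma^2)\}.$$
Every pair in $\Gamma(\ell,\sigma)$ has $|\nu^Td|\le\sigma^2$. The corresponding set for $QC$ is $Q\Gamma(\ell,\sigma)$.

**Lemma 2.3** Let $C\subset RU$ be nonempty, compact and convex, and let $0<\sigma\le\ell\le1/2$. There is a set $\Gamma_0$ of at most $c(n,R)\,\ell^{-1}\sigma^{2-n}$ pairs $(\nu^0,d^0)$, with $\|\nu^0\|=1$, $\|d^0\|=\ell$ and $\nu^0\perp d^0$, such that each $(\nu,d)\in\Gamma(\ell,\sigma)$ satisfies
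$$\|\nu-\nu^0\|\le c_n\sigma,\qquad\|d-d^0\|\le c_n\sigma,\qquad|\nu^Td^0|\le c_n\sigma^2\tag{2.6}$$
for some member of $\Gamma_0$. Here $c_n$ depends only on $n$.

**Proof** Let $\hat C=C+U$, and let $\hat S$ be the cap of $\hat C$ with normal $\nu$ and depth $2\sigma^2$. Let $p=p(\nu)$ be its centroid, and put
$$M(\nu):=(\hat C-p)\cap(p-\hat C),\qquad Z(\nu):=\{s\nu+w:\ |s|\le\sigma^2/2,\ w\perp\nu,\ \|w\|\le\sigma\}.$$
The cap of $U$ of depth $\sigma^2$ contains a translate of $\frac12Z(\nu)$. The classical centroid inclusion $p-\hat S\subset n(\hat S-p)$ gives $\hat S-p\subset nM(\nu)$. Hence
$$S(\nu,\sigma^2)-S(\nu,\sigma^2)+Z(\nu)\subset\hat S-\hat S\subset2nM(\nu).\tag{2.7}$$
Since $p\in\hat S$ and $p\pm M(\nu)\subset\hat C$,
$$|\nu^Tv|\le2\sigma^2\qquad\forall v\in M(\nu).\tag{2.8}$$

So $p+\frac12M(\nu)$ lies in $\hat C\setminus(C+(1-4\sigma^2)U)$, which has volume at most $c\sigma^2$ by Steiner's formula. Choose a maximal family of unit vectors $\nu^s$ for which the sets $p_s+\frac12M_s$ are disjoint, where $p_s=p(\nu^s)$ and $M_s=M(\nu^s)$. It is finite by (2.7), and
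$$\sum_s\operatorname{vol}M_s\le c\sigma^2.\tag{2.9}$$

By maximality, for each $\nu$ there are an index $s$ and a point $q=p+\frac12v=p_s+\frac12v_s$ with $v\in M(\nu)$, $v_s\in M_s$. For $w\in M(\nu)$ we have
$$q\pm\tfrac12w=\tfrac12(p+v)+\tfrac12(p\pm w)\in\hat C,\qquad p_s\pm\tfrac13w=\tfrac23(q\pm\tfrac12w)+\tfrac13(p_s-v_s)\in\hat C.$$
Thus $M(\nu)\subset3M_s$, and by symmetry $M_s\subset3M(\nu)$.

Divide the unit vectors into classes according to one such $s$ and the sign of $\nu^T\nu^s$. By (2.7) and (2.8), $|\nu^Tv|\le12n\sigma^2$ on $Z(\nu^s)$. So the component of $\nu$ orthogonal to $\nu^s$ has norm at most $12n\sigma$, and each class has diameter at most $36n\sigma$. If $\nu$ and $\nu^0$ are in one class and $(\nu^0,d^0)\in\Gamma(\ell,\sigma)$, then $d^0\in18nM(\nu)$, so $|\nu^Td^0|\le36n\sigma^2$.

In each class choose a maximal family of pairs of $\Gamma(\ell,\sigma)$ whose second components $d^0$ are $\sigma$-separated. Consider the points $td^0$ with
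$$t\in\{\tfrac12,\ \tfrac12+\tfrac\sigma\ell,\ \tfrac12+\tfrac{2\sigma}\ell,\dots\}\cap[\tfrac12,1].$$
They lie in $6nM_s$, they are $\sigma/2$-separated, and there are at least $\ell/(2\sigma)$ of them for each $d^0$. The sets $td^0+\frac18Z(\nu^s)$ are disjoint and lie in $7nM_s$, and the volume of each is a constant times $\sigma^{n+1}$. So the family has at most $c\,\ell^{-1}\sigma^{-n}\operatorname{vol}M_s$ members. Summing with (2.9) gives the required number.

Finally, move each $d^0$ by at most $2\sigma^2$ so that it becomes orthogonal to $\nu^0$ and keeps its length. Then (2.6) holds. ∎

**Lemma 2.4** Let $(a,b)$ be a uniformly distributed orthonormal pair in $R^n$. Let $J\subset\{1,\dots,n\}$, $j\in J$ and $i\notin J$. Restricted to the event $|a_ib_j|-|a_jb_i|\ge1/(4n)$, the distribution of
$$\Psi(a,b):=\Big((a_k,b_k)_{k\ne i,j},\ \sum_{k\in J}a_kb_k\Big)\in R^{2n-3}$$
has a density bounded by a constant depending only on $n$.

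**Proof** The orthonormal pairs form a manifold of dimension $2n-3$, and the event is a compact subset of it. It suffices to show that the derivative of $\Psi$ is injective there, because finitely many charts on which $\Psi$ is bi-Lipschitz then cover the event.

A tangent vector in the kernel changes only the block $X=\begin{pmatrix}a_i&b_i\\a_j&b_j\end{pmatrix}$, which is invertible. Tangency means that $X^T\dot X$ is skew, so $\dot XX^{-1}$ is skew. Thus $\dot X=\omega\begin{pmatrix}0&-1\\1&0\end{pmatrix}X$ for some real $\omega$. The last component of $\Psi$ has derivative $\omega(a_ib_j+a_jb_i)$, which forces $\omega=0$. ∎

We say that $(\nu,d)$ is *close to* $(\nu^0,d^0)$ if $\|\nu\|=1$, $\|d\|=\ell$, $|\nu^Td|\le\sigma^2$ and (2.6) holds. We shall use two conditions on the coordinates of a pair:
$$|\nu_k|\,d_k^2\le\sigma^2\qquad\forall k,\tag{2.10}$$
$$|\nu_kd_k|\le\tau\,(1+|d_k|/\sigma)\qquad\forall k.\tag{2.11}$$

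**Lemma 2.5** There are $c_0\in(0,1]$ and $c>0$, depending only on $n$, with the following property. Let $\ell\le1/2$, $0<\sigma\le c_0\ell$, $\tau\ge\sigma^2$ and $L=\log(1/\sigma)$, and fix $(\nu^0,d^0)\in\Gamma_0$.

1) The probability that some pair close to $(Q\nu^0,Qd^0)$ satisfies (2.10) is at most $cL^{n-2}\sigma^n\ell^{-n}$.

2) The probability that some pair close to $(Q\nu^0,Qd^0)$ satisfies both (2.10) and (2.11) is at most $cL^{n-2}\tau\sigma^{n-2}\ell^{1-n}$.

**Proof** Put $a=Q\nu^0$ and $b=Qd^0/\ell$. Let $(\nu,d)$ be a close pair satisfying (2.10). Choose $i,j$ with $|\nu_i|\ge n^{-1/2}$ and $|d_j|\ge n^{-1/2}\ell$. By (2.10),
$$|d_i|\le n^{1/4}\sigma,\qquad|\nu_j|\le n\sigma^2/\ell^2.\tag{2.12}$$
For small $c_0$ it follows that $i\ne j$ and that $(a,b)$ lies in the event of lemma 2.4.

For $k\ne i,j$ choose $\beta_k\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $\beta_k\le\max(\sigma,|d_k|)<2\beta_k$. There are at most $cL^{n-2}$ choices of $i$, $j$ and $(\beta_k)$, and we estimate the probability for one of them. Put
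$$\gamma_k:=\sigma/\beta_k+\beta_k\le2,\qquad\Lambda:=1+\sum_{k\ne i,j}\gamma_k^{-1}.$$
Then
$$\min(\beta_k/\sigma,\,1/\beta_k)\le2/\gamma_k,\qquad\Lambda\prod_{k\ne i,j}\gamma_k\le c.\tag{2.13}$$
From (2.10) and $|\nu_k|\le1$ we get $|\nu_k|\le\sigma^2/\beta_k^2$. So (2.6) gives
$$|a_k|\le c\sigma\gamma_k/\beta_k,\qquad|b_k|\le c\beta_k/\ell\qquad(k\ne i,j).\tag{2.14}$$

Let $J=\{j\}\cup\{k\ne i,j:\beta_k^2\ge\sigma\}$. Since $a^Tb=0$,
$$\ell\sum_{k\in J}a_kb_k=\sum_{k\notin J}(\nu_k-a_k)\,\ell b_k+\sum_{k\in J}\nu_k\,\ell b_k-\ell\,\nu^Tb.$$
We bound the terms on the right in absolute value. The last term and the term $k=i$ are at most $c\sigma^2$, by (2.6) and (2.12). For $k\ne i,j$, the $k$-th term is at most $c\sigma\beta_k$ if $k\notin J$, and at most $c\sigma^2/\beta_k$ if $k\in J$. By the choice of $J$ and (2.13), it is at most $c\sigma^2/\gamma_k$ in both cases. Hence
$$\ell\,\Big|\sum_{k\in J}a_kb_k\Big|\le c\sigma^2\Lambda+\ell|\nu_j|.\tag{2.15}$$

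In case 1) put $\tau'=\sigma^2/\ell$. By (2.12), the right side of (2.15) is at most $c\tau'\Lambda$.

In case 2) put $\tau'=\tau$. Now $|\nu_id_i|\le c\tau$, and for $k\ne i,j$,
$$|\nu_kd_k|\le\min(3\tau\beta_k/\sigma,\ 2\sigma^2/\beta_k)\le6\tau/\gamma_k.$$
Since $|\nu^Td|\le\sigma^2\le\tau$, we get $\ell|\nu_j|\le\sqrt n\,|\nu_jd_j|\le c\tau\Lambda$. Again the right side of (2.15) is at most $c\tau'\Lambda$.

In both cases (2.14) and (2.15) confine $\Psi(a,b)$ to a box of volume at most
$$c\,\frac{\tau'\Lambda}{\ell}\prod_{k\ne i,j}\frac{\sigma\gamma_k}{\ell}\le c\,\tau'\sigma^{n-2}\ell^{1-n}.$$
Lemma 2.4 gives both assertions. ∎

Combining part 1) with lemma 2.3, we obtain for $\sigma\le c_0\ell$ and $\ell\le1/2$
$$\operatorname{Prob}\{\text{some pair of }Q\Gamma(\ell,\sigma)\text{ satisfies (2.10)}\}\le c\,\sigma^2\ell^{-n-1}\log^{n-2}(1/\sigma).\tag{2.16}$$

**Proof of theorem 2.2** In steps 1 and 2 the set $C$ is compact, so (2.3) is trivial. It suffices to treat fixed integers $\kappa,R$ with $C\subset RU$, and $\delta=2^{-r}$ with $r$ a large integer. Constants in these two steps depend only on $n,\kappa,R$. Multiplying $G$ by a positive number changes neither the projection nor membership in $GS_\kappa$.

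*Step 1: moving the point.* Put $\ell=r^2\delta^{1/n}$. Suppose that for some $G\in GS_\kappa$ and $y,y'\in RU$ with $\|y-y'\|\le\delta$, the projections $u,u'$ of $y,y'$ onto $QC$ satisfy $\|u-u'\|\ge\ell$. We bound the probability of such $Q$. Put
$$g=G(y-u),\quad g'=G(y'-u'),\quad d=u-u',\quad z=d-(y-y'),\quad\mu=g'-g=Gz.$$
As $\ell>\delta$, we have $\mu\ne0$. After scaling $G$ and possibly exchanging the two points, $1=\|g\|\ge\|g'\|$. We have
$$z^TGz+g^Td+(-g'^Td)=\mu^T(z-d)\le\|\mu\|\delta,\tag{2.17}$$
and the three terms on the left are nonnegative by lemma 2.1. Define $s>0$ by $s^2=\delta\max(\|\mu\|,\delta)$.

For $0\le t\le1/4$ put $g_t=(1-t)g+tg'$ and $\nu^t=g_t/\|g_t\|$. Note that $\frac12\le\|g_t\|\le1$. Since
$$h_{QC}(g_t)\le(1-t)g^Tu+t\,g'^Tu',$$
(2.17) shows that $u$ and $u'$ both lie in the cap of $QC$ with normal $\nu^t$ and depth $2s^2$. Also $g_t=Gv$ with $\|v\|\le2R$, so (2.1) and (2.17) give
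$$|\nu^t_k|d_k^2\le2|\nu^t_k|z_k^2+2\delta^2\le c_1^2s^2,\qquad c_1:=(8n\kappa R+2)^{1/2}.$$
Let $\sigma$ be the power of 2 with $c_1s\le\sigma<2c_1s$. Then $(\nu^t,d)$ satisfies (2.10). Moreover $\delta\le\sigma\le c\sqrt\delta$, so $\sigma\le c_0\ell$ for large $r$.

Next we verify (2.11). Let $\psi\le1$ be the area of the parallelogram spanned by $g$ and $\mu$. Let $N$ be the power of 2 with $N\le1+\psi/\sigma<2N$. The vectors $g_t$ and $\mu$ also span area $\psi$, so the component of $\nu^t$ orthogonal to $\mu$ has norm at most $2\psi/\|\mu\|$. By (2.2) and (2.17), $|\mu_kd_k|\le(n\kappa+1)\|\mu\|\delta$. Therefore
$$|\nu_k^td_k|\le(n\kappa+1)\delta+2\psi|d_k|/\|\mu\|.$$
If $\|\mu\|\ge\delta$, then $1/\|\mu\|\le c\delta/\sigma^2$, and the right side is at most $cN\delta(1+|d_k|/\sigma)$. If $\|\mu\|<\delta$, then (2.10) gives directly $|\nu^t_kd_k|\le\sigma\le2c_1\delta$. In both cases (2.11) holds with
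$$\tau=c_2N\delta,$$
where the constant $c_2$ is also taken so large that $\tau\ge\sigma^2$.

Shortening $d$ to length $\ell$ preserves (2.10) and (2.11). We thus obtain, for every $t\in[0,1/4]$, a pair of $Q\Gamma(\ell,\sigma)$ satisfying both conditions.

The factor $N$ in $\tau$ is compensated by the number of these pairs. The vectors $g_t$ and $g_{t'}$ span area $|t-t'|\psi$, so $\|\nu^t-\nu^{t'}\|\ge|t-t'|\psi$. By (2.6), the number of members of $Q\Gamma_0$ to which one of our pairs is close is at least
$$\max\big(1,\ \psi/(8c_n\sigma)\big)\ge N/c.$$
For fixed $\sigma$ and $N$, lemma 2.3, part 2) of lemma 2.5 and Markov's inequality bound the probability of this by
$$\frac cN\cdot\ell^{-1}\sigma^{2-n}\cdot r^{n-2}N\delta\,\sigma^{n-2}\ell^{1-n}=c\,r^{n-2}\delta\ell^{-n}.$$
There are at most $cr^2$ possible pairs $(\sigma,N)$. So the $Q$ under consideration lie in a set of probability at most $cr^n\delta\ell^{-n}=cr^{-n}$. This is summable in $r$, and the Borel–Cantelli lemma gives (2.4) for almost every $Q$.

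*Step 2: moving the set.* Now put $\ell=r\delta^{1/(n+1)}$. Suppose that $\operatorname{haus}(QC,C')\le\delta$, and that for some $G\in GS_\kappa$ and $y\in RU$ the points $u=P^G_{QC}(y)$ and $u'=P^G_{C'}(y)$ satisfy $\|u-u'\|\ge2\ell$. Put
$$z=u-u',\qquad g=G(y-u),\qquad g'=G(y-u').$$
Scale $G$ so that the longer of $g,g'$ is a unit vector, and call this vector $\nu$.

Lemma 2.1 gives $g^Tz\ge-\delta$ and $-g'^Tz\ge-\delta$, while $z^TGz+g^Tz-g'^Tz=0$. Hence
$$z^TGz\le2\delta,\qquad|\nu^Tz|\le\delta.$$
Take $u''\in QC$ with $\|u''-u'\|\le\delta$. If $\nu=g$, then $h_{QC}(\nu)=\nu^Tu$. If $\nu=g'$, then $h_{QC}(\nu)\le\nu^Tu'+\delta$. In either case $u$ and $u''$ lie in the cap of $QC$ with normal $\nu$ and depth $2\delta$.

The vector $d=u-u''$ has length at least $\ell$, and (2.1) gives $|\nu_k|d_k^2\le c\delta$. After shortening $d$, we have a pair of $Q\Gamma(\ell,\sigma)$ satisfying (2.10), with $\sigma$ a constant times $\sqrt\delta$. By (2.16) this has probability at most $cr^{n-2}\delta\ell^{-n-1}=cr^{-3}$. The Borel–Cantelli lemma gives (2.5) for almost every $Q$.

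*Step 3: unbounded sets.* Let $C_\infty$ be the intersection of $U$ with the recession cone of $C$. Suppose that (2.3) fails for $QC$, and fix $u_0\in QC$. Then, along some sequence of $G\in GS_\kappa$ and $y\in RU$, the vectors $z=P^G_{QC}(y)-y$ tend to infinity. Scale each $G$ so that $g=-Gz$ is a unit vector. By lemma 2.1,
$$z^TGz\le g^T(y-u_0)\le R+\|u_0\|,$$
so the products $g_kz_k$ are bounded by (2.2).

Along a subsequence, $g\to\nu$ and $z/\|z\|\to v\in QC_\infty$, with $\nu_kv_k=0$ for all $k$. Each $g$ is an outer normal of $QC$, so $\nu^Tw\le0$ for all $w\in QC_\infty$. Thus both $0$ and $v$ maximize $\nu$ on $QC_\infty$. For every $\sigma>0$, the pair $(\nu,v/2)$ therefore satisfies (2.10) and belongs to the set $Q\Gamma(1/2,\sigma)$ formed from $C_\infty$. Letting $\sigma\to0$ in (2.16) shows that such $Q$ form a null set.

So for almost every $Q$ the set $QC$ satisfies (2.3), and every nonempty set $QC\cap\rho U$ with integer $\rho$ is well placed. Given $\kappa$ and $R$, let $\rho_0$ be the bound in (2.3), and take an integer $\rho\ge2\rho_0+2$. For $y\in RU$ the projections onto $QC$ and onto $QC\cap\rho U$ agree. This gives (2.4).

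If $\operatorname{haus}(QC,C')\le\delta\le1$, then both sets meet $\frac\rho2U$. A point of either set with norm at most $\rho+\delta$ enters $\rho U$ when moved the fraction $2\delta/\rho$ of the way to a point of the same set in $\frac\rho2U$. Hence
$$\operatorname{haus}(QC\cap\rho U,\ C'\cap\rho U)\le5\delta.$$
For small $\delta$, estimate (2.5) for $QC\cap\rho U$ places the projection of $y$ onto $C'\cap\rho U$ in the interior of $\rho U$. It is then also the projection onto $C'$, and (2.5) follows for $QC$. ∎

We now show that both exponents are best possible. A one-parameter family of metrics is enough for this.

**Theorem 2.6** Let $0<\varepsilon<1$. There are a convex body $C\subset R^n$ and a set $\Sigma$ of unit vectors, of normalized spherical measure at least $1-\varepsilon$, with the following property. Let $e\in\Sigma$, $H\in GS$ and $G_t=(H+tee^T)^{-1}$. Then there is $c$ such that both statements below hold for a sequence of numbers $\ell\downarrow0$.

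1) For some $t>0$ and $y,y'\in cU$,
$$\|y-y'\|\le c\,\ell^n\log^2(1/\ell),\qquad\|P_C^{G_t}(y)-P_C^{G_t}(y')\|=\ell.$$

2) For some $t>0$, some $y\in cU$ and some convex body $C'$,
$$\operatorname{haus}(C,C')\le c\,\ell^{n+1}\log^2(1/\ell),\qquad\|P_C^{G_t}(y)-P_{C'}^{G_t}(y)\|\ge\ell.$$

**Proof** The body will be a ball with many small cones attached. Write $|\cdot|$ for normalized measure on the sphere. For $k\ge k_0$, with $k_0$ large, put
$$a_k=2^{-k},\qquad w_k=k^22^{-k(n-1)}.$$
Say that a unit vector $p$ *serves* a unit vector $e$ at stage $k$ if
$$\sin a_k<p^Te<\sin(a_k+w_k).$$
This relation is symmetric. Each $p$ serves a set of the same measure $b_k\ge w_k/c$.

We choose points one at a time, stage by stage. A point chosen at stage $k$ forbids all later choices within angle $4a_k$ of it. Let $X$ be the currently forbidden set, and let $E$ be the set not yet served at the current stage. If $|E|>\varepsilon$ and $|X|\le\varepsilon/2$, then
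$$\int_{p\notin X}|\{e\in E:p\text{ serves }e\}|\,dp\ \ge\ b_k(|E|-|X|)>b_k\varepsilon/2.$$
So we can choose $p\notin X$ serving a new set of measure at least $b_k\varepsilon/2$. We end the stage when $|E|\le\varepsilon$.

Stage $k$ uses at most $2/(\varepsilon b_k)$ points, which forbid a set of measure at most $c/(\varepsilon k^2)$. For large $k_0$ these bounds sum to less than $\varepsilon/2$, so the construction can always continue. Let $\Sigma$ be the set of vectors served at infinitely many stages. Then $|\Sigma|\ge1-\varepsilon$.

Let $C$ be the closed convex hull of $U$ and all the points $p/\cos a_k$, where $p$ was chosen at stage $k$. The spherical caps of radius $2a_k$ about the chosen points are disjoint. Therefore
$$h_C(g)=\max\big(\|g\|,\ g^Tp/\cos a_k\big)\quad\text{whenever }g\text{ is within angle }2a_k\text{ of }p.\tag{2.18}$$

Let $e\in\Sigma$ be served by $p$ at a large stage $k$. Write $p=\cos(a_k+\theta)f+\sin(a_k+\theta)e$, where $f\perp e$ is a unit vector and $0<\theta<w_k$. Put
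$$\ell=\tan a_k,\qquad\nu=\cos\theta\,f+\sin\theta\,e,\qquad d=\ell(\cos\theta\,e-\sin\theta\,f).$$
Then $\nu+d=p/\cos a_k\in C$, $\nu^Td=0$ and $h_C(\nu)=1$. Also
$$\|d-\ell e\|\le\ell\theta,\qquad\theta\le c\,\ell^{n-1}\log^2(1/\ell).$$

For 1), take $y=\nu+d$, which projects to itself, and
$$y'=\nu+\frac{\ell}{t\sin\theta}G_t^{-1}\nu=\nu+\ell e+\frac{\ell}{t\sin\theta}H\nu,$$
which projects to $\nu$ by lemma 2.1. For large $t$ we have $\|y-y'\|\le2\ell\theta$.

For 2), take $t=1/\theta$, $G=G_t$ and $y=\nu+G^{-1}\nu$. Then $\|y\|\le2+\|H\|$ and $P_C^G(y)=\nu$. From $\|G\|\le\|H^{-1}\|$ and $tGe=e-GHe$ we get $\|Gd\|\le c_3\ell\theta$, with $c_3$ depending only on $H$. Put
$$\delta=6c_3\theta\ell^2,\qquad q=\nu+d+\delta\nu,\qquad C'=\operatorname{conv}(C\cup\{q\}).$$
Then $\operatorname{haus}(C,C')\le\delta$. We have $G(y-q)=\nu+\xi$, where $\|\xi\|\le2c_3\ell\theta$ for large $k$. Hence, for large $k$,
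$$(\nu+\xi)^Tq\ \ge\ 1+\xi^T\nu-2c_3\theta\ell^2+\delta/2\ \ge\ 1+\xi^T\nu+\tfrac12\|\xi\|^2\ \ge\ \|\nu+\xi\|.$$
Also $(\nu+\xi)^Tq\ge(\nu+\xi)^T(\nu+d)$, and $\nu+\xi$ is within angle $2a_k$ of $p$. By (2.18) and lemma 2.1, $P^G_{C'}(y)=q$. Finally $\|q-\nu\|\ge\ell$. ∎

Take $H=I$ and $e=Q^Te_n$. Then $QG_tQ^T$ is diagonal. So, for a set of $Q$ of probability at least $1-\varepsilon$, no larger exponent is possible in (2.4) or (2.5) for $QC$, even when only diagonal matrices are allowed.

## 3 Linear variational inequalities with arbitrary weights

We use the notation of [Zhu.1988] for the following problem.

**Problem LVIP$(A,b,C)$** Find $x^*\in C$ with $(x-x^*)^T(Ax^*-b)\ge0$ for every $x\in C$.

For $A\in GS$ its unique solution is $P_C^A(A^{-1}b)$, by lemma 2.1. Let $B\in R^{m\times n}$ have rank $n$, let $W$ be a positive diagonal $m\times m$ matrix, and let $v\in R^m$. Then LVIP$(B^TWB,B^TWv,C)$ is the constrained weighted least squares problem, with solution
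$$x^*(W,v,C)=\operatorname*{argmin}_{x\in C}\ (Bx-v)^TW(Bx-v).$$
The case $C=R^n$ is classical.

**Lemma 3.1** [Dik.1974; Ste.1989; Todd.1990] If $B$ has full column rank, then $\|(B^TWB)^{-1}B^TW\|$ is bounded over all positive diagonal $W$.

So the unconstrained solution is Lipschitz in $v$, uniformly in $W$, for every such $B$. With a general convex constraint both the Lipschitz property and the word "every" have to be given up, by theorem 2.6 and the remark after theorem 2.2. The following statement remains true, and its exponents do not depend on $m$.

**Theorem 3.2** Let $m\ge n\ge2$, and let $C\subset R^n$ be nonempty, closed and convex. For Lebesgue almost every $B\in R^{m\times n}$ and every $R>0$, there is $c\ge3$ such that the following hold for all positive diagonal $W,W'$, all $v,v'$ of norm at most $R$, and all $0<\delta\le1/c$.

1) $\|x^*(W,v,C)\|\le c$.

2) If $\|v-v'\|+\|W^{-1}W'-I\|\le\delta$, then
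$$\|x^*(W,v,C)-x^*(W',v',C)\|\le c\,\delta^{1/n}\log^2(1/\delta).$$

3) If $C'$ is closed and convex and $\operatorname{haus}(C,C')\le\delta$, then
$$\|x^*(W,v,C)-x^*(W,v,C')\|\le c\,\delta^{1/(n+1)}\log(1/\delta).$$

For each $m\ge n\ge2$, the statement becomes false if either exponent of $\delta$ is increased.

**Proof** We first show that $TC$ is well placed for almost every invertible $T\in R^{n\times n}$. For any nonempty closed convex $C''$,
$$P^G_{TC''}(y)=T\,P_{C''}^{T^TGT}(T^{-1}y),\tag{3.1}$$
and this is continuous in $T$ by the continuity of (1.1). In the definition of $TC$ being well placed, write $C'=TC''$ and replace $\operatorname{haus}(TC,C')$ by $\operatorname{haus}(C,C'')$. This affects only the constant. For fixed integers $\kappa,R,c$, the conditions then define a relatively closed set of invertible matrices. So the exceptional $T$ form a Borel set.

For each $T$, theorem 2.2 shows that $QT$ is exceptional only for a null set of $Q$. Lebesgue measure is invariant under $T\mapsto QT$, so by Fubini's theorem the exceptional set is null.

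Consequently, for almost every $B$, each submatrix $B_I$ formed by $n$ rows is invertible and each $B_IC$ is well placed. Fix such a $B$. Given $W=\operatorname{diag}(w_1,\dots,w_m)$, let $I$ index $n$ largest weights. Put $A=B^TWB$, and let $f_r^T$ be the $r$-th row of $BB_I^{-1}$. Then
$$G:=B_I^{-T}AB_I^{-1}=\operatorname{diag}(w_k)_{k\in I}+\sum_{r\notin I}w_rf_rf_r^T.$$
Since $w_r\le w_k$ for $r\notin I$ and $k\in I$, we have $G\in GS_\kappa$ with $\kappa=1+\sum_{r\notin I}\|f_r\|^2$. By (3.1),
$$x^*(W,v,C)=B_I^{-1}P^G_{B_IC}\big(B_IA^{-1}B^TWv\big),$$
and the same formula holds for $C'$. The matrices $B_IA^{-1}B^TW$ are bounded by lemma 3.1, and there are finitely many sets $I$. Thus (2.3)–(2.5) give 1), 3), and the case $W'=W$ of 2).

For general $W'$, put $x'=x^*(W',v',C)$ and $v''=Bx'+W^{-1}W'(v'-Bx')$. Then $W(Bx'-v'')=W'(Bx'-v')$, so $x'=x^*(W,v'',C)$. By 1), $\|v''-v\|\le c\delta$. The case already proved, with a larger $R$, now gives 2).

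For sharpness, take $C$ and $\Sigma$ from theorem 2.6. Let $B_0$ consist of the first $n$ rows of $B$, and put
$$H=(B_0^TB_0)^{-1},\qquad e=B_0^{-1}e_n/\|B_0^{-1}e_n\|.$$
For a standard Gaussian matrix $B$ the vector $e$ is uniformly distributed. So $e\in\Sigma$ for a set of $B$ of positive measure. For such $B$, each $G_t$ has the form $B_0^TW_0B_0$ with $W_0$ positive diagonal.

Give the remaining rows small positive weights, and take $v=By$ and $v'=By'$. Then $x^*(W,v,C)=P_C^A(y)$, and $A\to G_t$ as the small weights tend to zero. By the continuity of (1.1), the two displacements in theorem 2.6 remain at least $\ell/2$. This excludes larger exponents in 2) and 3). ∎

**Remark** Two questions are not settled here.

1) Can the logarithms in (2.4) and (2.5) be removed, so that the exponents $1/n$ and $1/(n+1)$ themselves are attained?

2) For a given smaller exponent, how large can the Hausdorff dimension of the set of exceptional rotations be?
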